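# Optimal synchronization by independent multiplicative noises in finite $N$-unit ensembles: the exponent 4/5 for contracting Langevin units

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how close to unity the synchronization ratio $S$ of $N$ globally coupled units can be brought by independent Stratonovich noises $\alpha G(x_i)\eta_i$ when the profile $G$ is free. We first treat Langevin units with excitatory sigmoid or diffusive coupling, contracting noiseless dynamics, some additive noise, $|G'|\le1$ and $\alpha\ge2$. Every stationary state of finite variance obeys $1-S\ge C^{-1}\alpha^{-4/5}$. With sufficiently weak additive noise, a profile tuned to the ensemble gives $1-S\le C(\ln\alpha/\alpha)^{4/5}$. The constant $C$ does not depend on $N$, so the optimal exponent is 4/5 for both couplings and all sizes. We then treat FitzHugh-Nagumo ensembles started at a rest state where damping exceeds the positive coupling gain. There, noise of arbitrarily small amplitude but steep profile keeps $S(t)$ arbitrarily near unity on any prescribed compact interval of positive times.

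## 1. INTRODUCTION

Noises that act independently on the units of an ensemble can nevertheless promote collective behavior. Several forms of this effect are known.

1. Together with diffusive coupling, multiplicative noise can create an ordered phase [1]. Stationary states of mean-field equations with state-dependent noise have been counted rigorously in Ref. [2].
2. Uncorrelated noise can improve the coherence of nonidentical oscillators [3].
3. Oscillators can lock when they interact only through their noise intensities [4].

Noise has also been optimized, over its correlations between oscillators [5] and, for the first passage of one particle, over its spatial profile [6].

Hasegawa [7] examined finite FitzHugh-Nagumo (FN) ensembles by the augmented moment method, which he had also applied to the Langevin model [8]. He formulated the theory for an arbitrary profile $G$ and computed the response to a pulse for $G(x)=x$. Multiplicative noise raised the peak synchronization ratio from 0.44 to 0.91 under diffusive coupling, but lowered it from 0.342 to 0.284 under sigmoid coupling. The ratio also fell with increasing $N$. He suggested that multiplicative noise might be unable to order sigmoid-coupled units. Power-law profiles were considered in a sequel [9].

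These results leave open how much synchronization the best profile can produce. We know of no earlier bound on $S$ valid for all profiles of a given steepness. This paper has two aims: to find the best possible $S$ for contracting Langevin ensembles, up to a logarithmic factor in $1-S$, and to show that $S$ can approach unity in FN ensembles with either coupling.

Section 2 describes the models and the basic identities. Section 3 contains the lower bound and two constructions, and Section 4 discusses them. Three limits needed for the FN model are justified in the appendix.

## 2. Noisy Langevin and FN ensembles

### 2.1 Model

For $N\ge2$ and $Z=N-1$, consider

$$\dot x_i=f_i-cy_i+\alpha G(x_i)\eta_i(t)+\beta\xi_i(t),\qquad \dot y_i=bx_i-dy_i+e,\tag{1}$$

$$f_i=F(x_i)+\frac KZ\sum_{j\ne i}H(x_j).$$

The $\eta_i$ and $\xi_i$ are independent unit white noises, read in the Stratonovich sense as in Ref. [7]. We always take $\beta>0$. Diffusive coupling of strength $J$ is included by taking $H(x)=x$ and $K=J$ and subtracting $Jx$ from $F$.

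The *Langevin model* is the equation for the $x_i$ with $c=0$. For it we assume that $F$ and $H$ are $C^1$ and

$$F(0)=H(0)=0,\quad-\Lambda\le F'\le-\lambda,\quad0\le H'\le1,\quad H'(0)>0,\quad0<K<\lambda.\tag{A}$$

Put $\kappa=\lambda-K>0$. Without noise, $\max_i|x_i|$ decays at rate at least $\kappa$. Condition (A) covers $H=\tanh$ with arbitrarily small $K$, and linearly damped units with any diffusive coupling $J>0$.

The generator of the Langevin model is

$$\mathcal L=\sum_i\Big[f_i\partial_i+\tfrac12\big(g(x_i)\partial_i\big)^2\Big],\qquad g=\sqrt{\alpha^2G^2+\beta^2}.$$

In this model we normalize $G$ to be Lipschitz with $|G'|\le1$, as holds for $G(x)=x$. Then $|g'|\le\alpha$. Corners of $G$ are harmless, because in the variable $u=\int_0^xdx/g$ the process solves

$$du_i=\frac{f_i}{g(x_i)}\,dt+dW_i,\tag{2}$$

with locally Lipschitz drift and independent Brownian motions $W_i$. The process is nondegenerate and does not explode. It therefore has at most one stationary law, which has a density and is exchangeable.

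### 2.2 Synchronization ratio

For an exchangeable law, the ratio defined in Eq. (36) of Ref. [7] is the correlation coefficient of two units:

$$S=1-\frac R{2\gamma},\qquad R=\langle(x_1-x_2)^2\rangle,\qquad\gamma={\rm Var}(x_1).\tag{3}$$

For example, $F=-\lambda x$, $H=x$ and $\alpha=0$ give the stationary value

$$S=\frac K{K+Z\kappa},\tag{4}$$

which is of order $1/N$.

### 2.3 Stationary identities

Brackets now denote the average in a stationary law of the Langevin model with finite variance. We write $\phi_i=\phi(x_i)$, and for an interval $I$ we put $P(I)=P(x_1\in I)$ and $\langle Y;I\rangle=\langle Y\,1_{x_1\in I}\rangle$. Restrictions to other events are written in the same way. Through Section 3.2, $C$ denotes positive constants depending only on $F$, $H$ and $K$.

Itô's formula and mollification give

$$\langle\mathcal L\Psi\rangle=0\tag{5}$$

for every $\Psi$ with Lipschitz gradient. The next lemma is a stationary version of the usual occupation-time estimate from Tanaka's formula.

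**Lemma.** Let $\phi'$ be bounded and Lipschitz, and put $\mathcal A=\langle(\mathcal L\phi_1)_+\rangle=\langle(\mathcal L\phi_1)_-\rangle$. For every bounded interval $I$ and every $\tau>0$,

$$\langle(g\phi')_1^2;\ \phi_1\in I\rangle\le2|I|\mathcal A,\qquad\langle(g\phi')_1^2;\ |\phi_1-\phi_2|\le\tau\rangle\le4\tau\mathcal A.$$

*Proof.* For the first bound, apply (5) to $\psi(\phi_1)$ with $\psi''=1_I$ and $|\psi'|\le|I|/2$. For the second, apply it to $\psi(\phi_1-\phi_2)$ with $\psi''=1_{[-\tau,\tau]}$ and $|\psi'|\le\tau$, and use exchangeability. ∎

## 3. RESULTS

### 3.1 A lower bound for every profile

**Theorem 1.** Consider the Langevin model under (A), with $N\ge2$, $\alpha\ge1$, $\beta>0$ and $|G'|\le1$. If it has a stationary law of finite variance, then

$$1-S\ge C^{-1}\alpha^{-4/5}.$$

*Proof.* We prove the stronger inequality $\langle x_1^2\rangle\le C\alpha^{4/5}R$, treating each dyadic range of $x_1$ separately.

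**Step 1: the central range.** Apply (5) to $(x_1-x_2)^2$. Since $|f_1-f_2|\le(\Lambda+K)|x_1-x_2|$,

$$\langle g_1^2\rangle\le\alpha\sqrt{R\langle g_1^2\rangle}+(\Lambda+K)R,$$

so $\langle g_1^2\rangle\le C\alpha^2R$. Put $r_0=g(0)/(8\alpha)$. For $|x|\le4r_0$ we have $g(x)\ge4\alpha r_0$, and hence

$$r_0^2\,P(|x_1|\le4r_0)\le CR.\tag{6}$$

The hypotheses are invariant under reflection of $x$, so it remains to treat $x_1\ge4r_0$.

**Step 2: a change of coordinate.** Let $m\ge2$ be an integer with $m^2\ge2/\kappa$, to be fixed in Step 4. Until then, constants that depend on $m$ are written $C_m$. For $x>0$ define

$$A=m^2\alpha,\quad\tilde g=\max(g,x/A),\quad v=\int^x\frac{dx}{\tilde g},\quad\omega=\frac g{\tilde g},\quad q=\frac{\kappa x}{2\tilde g}.$$

Put $\Delta=(K/Z)\sum_{j\ne1}[H(x_j)-H(x_1)]$, so that $\langle\Delta^2\rangle\le K^2R$. For $x_1>0$,

$$f_1\le-\kappa x_1+|\Delta|\le-\tfrac34\kappa x_1+\frac{\Delta^2}{\kappa x_1}.$$

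We have $\mathcal Lv_1=f_1/\tilde g_1+\frac12(g\omega')_1$. The last term vanishes almost everywhere on $\{\omega=1\}$. On $\{\omega<1\}$ we have $\omega=Ag/x$ and $q=\kappa A/2$, so $g\omega'\le\alpha\le q$. Therefore

$$\mathcal Lv_1\le-q_1+\frac A\kappa\frac{\Delta^2}{x_1^2}.\tag{7}$$

A test function $\phi$ will be specified by its slope $p=d\phi/dv$. Then

$$\mathcal L\phi_1=\tfrac12\omega_1^2\,(dp/dv)_1+p_1\mathcal Lv_1.\tag{8}$$

Let $r_k=2^kr_0$, $B_k=[r_k,r_{k+1}]$ and $T_k=[r_{k+1},r_{k+4}]$. Write $|I|$ for the ordinary length of an interval and $\|I\|$ for its length in $v$. Since $\tilde g\le9\alpha x$ for $x\ge r_0$,

$$\|I\|\ge\frac{|I|}{18\alpha r_k}\qquad(I\subset B_k).\tag{9}$$

With the infimum taken over intervals, define

$$D_k=\inf_{I\subset B_k}\frac{P(I)}{\|I\|},\qquad E_k=r_k^{-2}\big\langle(x_1-x_2)^2+\Delta^2;\ [r_k,r_{k+5}]\big\rangle,\qquad Q_k=D_k+AE_k.$$

The ranges overlap boundedly, so $\sum_kr_k^2E_k\le CR$. By (6) and (9), $r_0^2D_0\le C\alpha R$.

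**Step 3: estimates on $T_k$.** Take an interval $I\subset B_k$. Let $p$ be zero to the left of $I$, rise linearly in $v$ to 1 on $I$, remain 1 up to $r_{k+4}$, and decrease to zero within $B_{k+4}$. By (5), (7) and (8), both $\mathcal A$ and $\langle p_1q_1\rangle$ are at most $P(I)/(2\|I\|)+AE_k/\kappa$.

On $T_k$ the function $\phi$ equals $v$ up to a constant, and $g\phi'=\omega$. Recall also that $q=\kappa A/2$ where $\omega<1$. Using the lemma and taking the infimum over $I$, we obtain

$$\langle|\mathcal Lv_1|+q_1;\ T_k\rangle\le CQ_k,\qquad P(x_1\in T_k,\ \omega_1<1)\le CQ_k/A,\tag{10}$$

$$\langle\omega_1^2;\ I'\rangle\le C\|I'\|Q_k\qquad\text{for intervals }I'\subset T_k,\tag{11}$$

$$P(x_1,x_2\in T_k,\ |v_1-v_2|\le\tau)\le C(\tau+1/A)Q_k.\tag{12}$$

**Step 4: two units cannot cross a short interval together.** We claim that, for a suitable $m$,

$$D_{k+1}\le\tfrac18D_k+C_m\alpha E_k.\tag{13}$$

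Cut $B_{k+1}$ into $m$ intervals of equal ordinary length. By (10), one of them, $\Omega$, satisfies $\langle|\mathcal Lv_1|;\Omega\rangle\le CQ_k/m$. Cut $\Omega$ into $2m+1$ equal intervals. Let $I_*$ be one with the least $v$-length, and call that length $t$.

At least $m$ of the others lie on one side of $I_*$. Hence $\Omega$ contains an interval $W$ adjacent to $I_*$ with $\|W\|=mt$. We take $W$ to lie on the right. The other case is the mirror image, since the sign of $\mathcal Lv_1$ is not used in this step. Let $I_0$ be the left half of $I_*$ in ordinary length. By (9),

$$t\ge\|I_0\|\ge\frac1{Cm^2\alpha}=\frac1{CA}.\tag{14}$$

Let $\phi$ vanish to the left of $I_*$. Let its slope $p$ rise linearly in $v$ from 0 to 1 on $I_0$, equal 1 on the rest of $I_*$, fall linearly to 0 on $W$, and vanish thereafter. Then $0\le\phi\le mt$ everywhere, $\phi\le t$ to the left of $W$, and $\phi\ge mt/4$ from the $v$-midpoint of $W$ onwards.

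Because the noises are independent, (5) applied to $\phi_1\phi_2$ gives $\langle\phi_2\mathcal L\phi_1\rangle=0$. With $Y=\langle\omega_1^2\phi_2;W\rangle$, Eq. (8) yields

$$\frac Y{2mt}\le\frac{\langle\omega_1^2\phi_2;I_0\rangle}{2\|I_0\|}+CtQ_k.$$

If $x_1\in I_0$, then either $\phi_2\le t$ or $|x_1-x_2|\ge|I_*|/2$. Use (11) for the first alternative, and Chebyshev's inequality with (14) for the second. This gives

$$\frac Y{mt}\le CtQ_k+C_mt\alpha E_k.\tag{15}$$

Let $W'$ be the right half of $W$ in $v$-length. We split the event $x_1\in W'$ according to the position of $x_2$.

- If $x_2$ is to the right of $W$, then $\phi_2\ge mt/4$. By (10), this has probability at most $4Y/(mt)+CQ_k/A$.
- If $x_2\in W$, the same bound holds after the two units are exchanged, because $\phi_1\ge mt/4$.
- The event $x_2\in I_*$ has probability at most $C(t+1/A)Q_k$, by (10) and (11).
- If $x_2$ is to the left of $I_*$, then $|x_1-x_2|\ge|I_*|$. This has probability at most $C_mE_k$.

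Together with (14) and (15), these bounds give

$$\tfrac12mt\,D_{k+1}\le P(W')\le CtQ_k+C_mt\alpha E_k.$$

Thus $D_{k+1}\le(C/m)D_k+C_m\alpha E_k$. Fixing $m$ large proves (13). Multiplying (13) by $r_{k+1}^2=4r_k^2$ and summing, we find

$$\sum_kr_k^2Q_k\le C\alpha R.\tag{16}$$

**Step 5: a unit cannot stay long in a narrow interval.** We claim that for $1/\alpha\le\tau\le1$,

$$P(B_{k+2})\le C\tau Q_k+\tau^{-4}E_k.\tag{17}$$

Let $x_1\in B_{k+2}$. The event $|x_1-x_2|>r_k\tau^2$ contributes at most $\tau^{-4}E_k$. Otherwise $x_2\in T_k$, and the event $|v_1-v_2|\le\tau$ contributes at most $C\tau Q_k$ by (12).

In the remaining case, $x_1$ belongs to a closed interval $I\subset T_k$ with $\|I\|=\tau$ and $|I|\le r_k\tau^2$. Call such an interval *narrow*. The Cauchy-Schwarz inequality gives $\tau^2\le|I|\int_Idv/\tilde g$. Since $x\ge2r_k$ on $T_k$, every narrow interval satisfies $\int_Iq\,dv\ge\kappa$.

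Take finitely many narrow intervals with disjoint interiors. On each of them, with left endpoint $v_I$, put

$$p(v)=\frac{\int_{v_I}^vq\,dv}{\int_Iq\,dv}-\frac{v-v_I}\tau,$$

and put $p=0$ elsewhere. Then $p$ is Lipschitz, $|p|\le1$, and $dp/dv\le q/\kappa-1/\tau$ on the intervals. By (5), (8) and (10), the average of $\omega_1^2$ over their union is at most $C\tau Q_k$. By (10) again, so is the probability of their union.

The union of all narrow intervals differs from the union of their interiors by a null set. Each compact subset of the latter is covered by two finite families of the kind just considered. This proves (17).

Finally, (6), (16) and (17) give

$$\langle x_1^2\rangle\le C(\alpha\tau+\tau^{-4})R.$$

The choice $\tau=\alpha^{-1/5}$ completes the proof. ∎

### 3.2 A profile that attains the exponent

**Theorem 2.** Consider the Langevin model under (A), with $N\ge2$ and $\alpha\ge2$. For all sufficiently small $\beta>0$, depending on $N$ and $\alpha$, there is a bounded $G$ with $|G'|\le1$ whose stationary law satisfies

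$$1-S\le C\Big(\frac{\ln\alpha}\alpha\Big)^{4/5}.$$

*Proof.* Since $1-S\le2$, we may assume that $\alpha$ exceeds a constant independent of $N$. Put

$$U=(\ln\alpha/\alpha)^{1/5},\qquad\varepsilon=\alpha^{-4},$$

and let $\beta\le\varepsilon$. For a shift $\theta\in[-\alpha^{-2},\varepsilon]$, write $z=x-\theta$ and set

$$\alpha G(x)=\begin{cases}0,&z\le0,\\ \min\{\alpha z,\ U+\alpha(1-z)\},&0\le z\le1,\\ U,&z\ge1.\end{cases}\tag{18}$$

Here $g$ is bounded, $g'$ has compact support, and $\sum_ix_if_i\le-\kappa\sum_ix_i^2$. Hence a stationary law exists and has all moments, and (5) extends to the cubic test function used below.

Put $\mu=\min(\theta,0)$ and

$$\chi_i=1_{z_i\ge1},\qquad n_i=(\mu-x_i)_+,\qquad w_i=(z_i-1)_+.$$

A bar denotes the mean over the units $j\ne1$. Condition (A) gives

$$f_1\ge\kappa|\mu|+KH(\tfrac12)\bar\chi+\lambda n_1-K\bar n-\Lambda(x_1-\mu)_+,\tag{19}$$

$$f_1\le-\kappa/2-\lambda w_1+K\bar w\qquad\text{if }z_1\ge1.\tag{20}$$

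**Step 1: the tails.** Apply (5) to $n_1^2$ and to $w_1^3$. Hölder's inequality and exchangeability give $\langle n_1\bar n\rangle\le\langle n_1^2\rangle$ and $\langle w_1^2\bar w\rangle\le\langle w_1^3\rangle$. From (19) and (20) we obtain $2\kappa\langle n_1^2\rangle\le\beta^2$ and $\kappa\langle w_1^2\rangle\le4U^2\langle w_1\rangle$. Therefore

$$\langle n_1^2\rangle\le C\beta^2,\qquad\langle w_1^2\rangle\le CU^4.\tag{21}$$

**Step 2: the units switch together.** Let $g_*=g(\theta+\varepsilon)$, which lies between $\alpha^{-3}$ and $2\alpha^{-3}$. Take $\phi'=1/g$ for $z\ge\varepsilon$ and $\phi'=1/g_*$ for $z\le\varepsilon$. Since $g$ is nondecreasing for $z\le\varepsilon$, we have $\mathcal L\phi_1\ge f_1\phi_1'$. Moreover,

$$(x_1-\mu)_+\phi_1'\le2(1+w_1)/U,\qquad\langle\bar n\phi_1'\rangle\le C\beta/g_*\le C.$$

Equations (5), (19) and (21) now imply

$$\mathcal A\le C/U,\qquad\langle(|\mu|+\bar\chi)\phi_1'\rangle\le C/U.\tag{22}$$

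The range $\varepsilon\le z\le1$ has $\phi$-length at most $C\ln\alpha/\alpha=CU^5$. The lemma and (22) thus give

$$P(\varepsilon\le z_1\le1)\le CU^4,\qquad P(z_1\le\varepsilon,\ z_2\ge1)\le Cg_*/U\le CU^4.\tag{23}$$

It follows from (21) and (23) that, for every admissible $\theta$,

$$\langle(x_1-\chi_1)^2\rangle\le CU^4,\qquad P(\chi_1\ne\chi_2)\le CU^4,\qquad R\le CU^4.\tag{24}$$

It remains to find $\theta$ with $\langle\chi_1\rangle=1/2$. Then (24) gives $\gamma\ge1/8$ for large $\alpha$, and (3) proves the theorem.

**Step 3: choice of the shift.** At $\theta=-\alpha^{-2}$, Eq. (22) gives $P(z_1\le\varepsilon)\le C/(\alpha U)$. With (23), this shows that $\langle\chi_1\rangle>1/2$.

At $\theta=\varepsilon$, we show that $\langle\chi_1\rangle\to0$ as $\beta\to0$ with $N$ and $\alpha$ fixed. Let $\pi$ be the stationary law, let $O=\{\|x\|_\infty<\varepsilon/2\}$, and fix a large cube $\mathcal K$.

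In (2), let $\tilde x_i$ be the point with $u$-coordinate $u_i-W_i$. Suppose that $|W_i|\le\delta$ on $[0,T]$ for all $i$. Since $g\le2\alpha$ and $|d\ln g/du|\le\alpha$,

$$|\tilde x_i-x_i|\le2\alpha\delta,\qquad\dot{\tilde x}_i=s_if_i(x)\quad\text{with}\quad e^{-\alpha\delta}\le s_i\le e^{\alpha\delta}.$$

At a coordinate where $|\tilde x_i|$ is largest, ${\rm sgn}(\tilde x_i)f_i(x)\le-\kappa\|\tilde x\|_\infty+C\alpha\delta$. Choose $\delta$ small and $T$ large, independently of $\beta$. From every point of $\mathcal K$, the process is then in $O$ at time $T$ with probability at least some $p_0>0$ independent of $\beta$.

From a point of $O$, this probability tends to one uniformly as $\beta\to0$, because $g=\beta$ for $x\le\varepsilon$ and the noiseless flow contracts. Stationarity gives

$$\pi(O)\ge(1-o(1))\,\pi(O)+p_0\,\pi(\mathcal K\setminus O).$$

Hence $\pi(\mathcal K\setminus O)\to0$. By (21), the mass outside a large $\mathcal K$ is uniformly small, so $\langle\chi_1\rangle\to0$.

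For fixed $\beta>0$, the stationary law is weakly continuous in $\theta$, by tightness, uniqueness and continuous dependence of solutions. It gives no mass to $\{z_1=1\}$. Thus $\langle\chi_1\rangle$ is continuous in $\theta$, and for small $\beta$ it takes the value 1/2. ∎

### 3.3 FN ensembles with noise of small amplitude

We now restore the recovery variable. In this subsection the size of $G$ is bounded and its slope is unrestricted.

**Theorem 3.** In (1), let $F$ and $H$ be smooth, with $F'$ bounded above and $H'$ bounded. Suppose that the noiseless equations have a rest state $x_i=x^*$, $y_i=y^*$ with

$$0<KH'(x^*)<-F'(x^*).\tag{25}$$

Let $N\ge2$, $\delta>0$ and $0<t_0<T$. There are $\alpha,\beta\in(0,\delta)$ and a smooth $G$ with $|G|\le1$ such that the ensemble started at rest satisfies $S(t)\ge1-\delta$ for all $t\in[t_0,T]$.

For the neurons of Ref. [7] with diffusive coupling, (25) reads $0<J<J+0.05$ and holds for every $J>0$. For the sigmoid parameters used there, with the logistic function taken increasing, it reads approximately $0<0.007<0.05$.

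*Proof.* Put $\lambda_*=-F'(x^*)$ and $K_*=KH'(x^*)$. In deviations from rest, the linearized drift of $x_i$ is

$$\ell_i=-\partial_iV-cy_i,\qquad V=\frac{\lambda_*}2\sum_ix_i^2-\frac{K_*}{2Z}\sum_{i\ne j}x_ix_j.$$

By (25), $V$ is positive definite. Consider the auxiliary system, started at zero,

$$dx_i=nB\sigma(x_i)^2\ell_i\,dt+\sqrt n\,\sigma(x_i)\circ dW_i,\qquad\dot y_i=bx_i-dy_i.\tag{26}$$

Here $n,B>0$, and $\sigma$ is smooth, positive, even, and equal to 1 outside a compact set. With $y$ frozen, this is a gradient diffusion in the coordinates $\int dx_i/\sigma$. Its stationary law is

$$\nu_y(dx)\propto e^{-2B[V(x)+c\,y\cdot x]}\prod_i\frac{dx_i}{\sigma(x_i)}.$$

Let $1/\sigma$ be 1 plus two narrow bumps of equal large mass at $\pm1$. As their width tends to zero and their mass to infinity, $\nu_0$ converges with its moments to the Curie-Weiss law proportional to $e^{-2BV}$ on $\{\pm1\}^N$. Since $K_*>0$, that law concentrates on the two aligned states as $B\to\infty$. We can therefore fix $B$ and $\sigma$ so that $\nu_0$ has $S>1-\delta/4$.

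The appendix proves three approximations. Each holds for first and second moments, uniformly on $[t_0,T]$.

1. As $n\to\infty$, the moments of $x(t)$ in (26) tend to those of $\nu_0$.
2. If $nB\inf\sigma^2>1$, system (26) is a limit of systems
$$dx_i=\ell_i\,dt+\hat g(x_i)\circ dW_i,\qquad\dot y_i=bx_i-dy_i,\tag{27}$$
in each of which $\hat g$ is smooth and $\hat g$, $1/\hat g$ and $\hat g'$ are bounded.
3. For $g(x)=r\hat g((x-x^*)/r)$, the deviations from rest in (1), divided by $r$, tend to the solution of (27) as $r\to0$.

Choose $n$, $\hat g$ and $r$ in this order, so that each approximation changes $S(t)$ by less than $\delta/4$ and $\sup g<\delta$. Finally put $\alpha=\sup g$, $\beta=\frac12\inf g$ and $G=\sqrt{g^2-\beta^2}/\alpha$. ∎

## 4. CONCLUSION AND DISCUSSION

The exponent comes from two competing errors. Units accumulate where the noise is weak, an effect familiar from Landauer's work on nonuniform temperature [10]. A region with noise amplitude $U$ confines a unit to a width $U^2$, which contributes $U^4$ to $1-S$. Individual excursions from that region contribute about $1/(\alpha U)$. These errors balance at $U=\alpha^{-1/5}$. Theorem 1 shows that no other profile improves the resulting power.

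The Stratonovich interpretation is essential. Under the Itô interpretation, the stationary equation for $\langle x_1x_2\rangle$ in the linear model does not contain $G$. Equation (4) then holds for every profile with finite stationary variance.

Our results may be summarized as follows.

(a) For contracting Langevin ensembles with $|G'|\le1$ and $\alpha\ge2$, the infimum of $1-S$ over profiles and additive noise strengths lies between $C^{-1}\alpha^{-4/5}$ and $C(\ln\alpha/\alpha)^{4/5}$.

(b) These bounds hold for both excitatory couplings, with constants independent of $N$. In the construction with large $\alpha$, Eq. (24) shows that the population mean is close in mean square to a fair 0-1 variable, however large $N$ is.

(c) Under (25), resting FN ensembles can be almost completely synchronized on a prescribed time interval by independent noises of arbitrarily small amplitude.

Thus the disadvantages of sigmoid coupling and of large $N$ seen in Ref. [7] do not persist when the noise is optimized. This does not conflict with the calculations reported there, which concern $G(x)=x$ and a pulse input.

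Some limitations remain. A factor $(\ln\alpha)^{4/5}$ separates Theorems 1 and 2. In Theorem 2, both $\beta$ and the shift of $G$ depend on $N$, so we have not established a phase transition as $N\to\infty$ with fixed noise. Theorem 3 concerns small fluctuations about rest, uses a very steep profile, and gives no rate. The optimal rate for FN units is open.

## Appendix: The three limits in Theorem 3

**1. Averaging.** We use the standard occupation-measure method [11]. Put $\Phi=\sum_i\int_0^{x_i}s\,\sigma(s)^{-2}ds$, which is comparable to $|x|^2$. The generator $\mathcal L_n$ of (26) satisfies

$$\mathcal L_n\Phi^2\le n\big[-C_1\Phi^2+C_2(1+|y|^4)\big],$$

with positive constants independent of $n$. Also $\langle|y(t)|^4\rangle\le C_3\int_0^t\langle|x(s)|^4\rangle ds$. Gronwall's inequality bounds the fourth moments on $[0,T]$ uniformly in $n$.

Consequently the paths of $y$ and the occupation measures of $x$ are tight. Apply Itô's formula to smooth compactly supported functions of $x$, and divide by $n$. In any limit, the occupation measure at almost every time $t$ is stationary for the dynamics frozen at $y(t)$, so it equals $\nu_{y(t)}$. The limiting path therefore solves

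$$\dot y=b\int x\,\nu_y(dx)-dy,\qquad y(0)=0.$$

The right side is smooth and vanishes at $y=0$ by symmetry. Hence $y\to0$ uniformly in probability.

Now take any $t_n\in[t_0,T]$, and view (26) on $[t_n-s/n,\,t_n]$ in the fast time $nt$. The initial laws are tight, uniformly in $s$, and the dynamics converges to that frozen at $y=0$. The latter is nondegenerate and has the Lyapunov function $\Phi$, so it converges to $\nu_0$ uniformly over compact sets of initial points. Letting $n\to\infty$ and then $s\to\infty$ shows that the law of $x(t_n)$ tends to $\nu_0$. The fourth-moment bound gives the required convergence of moments.

**2. Homogenization.** Use the coordinate $u=\int_0^xdx/(\sqrt n\sigma)$ and write $x=X(u)$. Then (26) becomes

$$du_i=\frac{M(u_i)}{X'(u_i)}\,\ell_i\,dt+dW_i,\qquad M=nB\sigma(X)^2>1.$$

Define

$$h_j(u)=X'(u)\Big[1+\sqrt{1-M(u)^{-2}}\,\cos ju\Big],\qquad X_j(u)=\int_0^uh_j,\qquad\hat g_j=h_j\circ X_j^{-1}.$$

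System (27) with $\hat g_j$ reads $x_i=X_j(u_i)$ and $du_i=\ell_i\,dt/h_j(u_i)+dW_i$. The mean of $(1+a\cos s)^{-1}$ over a period is $(1-a^2)^{-1/2}$. Hence $1/h_j\to M/X'$ weakly, while $X_j\to X$ locally uniformly. The coefficients grow at most linearly, uniformly in $j$, which gives tightness and bounds on all moments.

Let $\psi_j''=1/h_j-M/X'$ with $\psi_j(0)=\psi_j'(0)=0$. Both $\psi_j$ and $\psi_j'$ tend to zero locally uniformly. By Itô's formula, $\int_0^t\psi_j''(u_i)\,ds\to0$ uniformly in probability. The functions $\psi_j''$ are uniformly bounded and the paths of $\ell_i$ are tight. Approximating these paths by step functions shows that $\int_0^t\psi_j''(u_i)\ell_i\,ds\to0$ as well. Every limit thus solves (26), whose solution is unique, and the moments converge.

**3. Linearization.** After rescaling by $r$, the noise amplitude is $\hat g$. The functions $F$ and $H$ are replaced by

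$$F_r(x)=\frac{F(x^*+rx)-F(x^*)}r,\qquad H_r(x)=\frac{H(x^*+rx)-H(x^*)}r.$$

These converge in $C^1$ on compact sets to their linearizations. Moreover $xF_r(x)\le(\sup F')x^2$ and $|H_r(x)|\le(\sup|H'|)|x|$, so fourth moments are bounded on $[0,T]$ uniformly in $r$. The solutions converge uniformly in probability to that of (27), and their first two moments converge uniformly.
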